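# The Quantifier Complexity of Lower Semicontinuity for Parametric Set-Valued Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower semicontinuity of the solution maps of Fan and Li's two quasi-equilibrium problems is considered in finite dimensions. Its definition has seven alternating blocks of real quantifiers for the first problem and six for the second. These numbers are proved to be optimal among first-order conditions, even under Fan and Li's continuity and quasiconvexity hypotheses. For semialgebraic data with one real parameter, deciding lower semicontinuity is shown to be $\Pi_5\mathbb R$-complete and $\Pi_4\mathbb R$-complete, respectively. For weakly efficient points of one-parameter convex quadratic problems on a box, it is $\Pi_2\mathbb R$-complete.

## 1. Introduction and Preliminaries

Fan and Li [1] studied the solution maps $S_1$ and $S_2$ of two parametric set-valued vector quasi-equilibrium problems. Their results on existence and upper semicontinuity rest on continuity and a weak form of convexity. For lower semicontinuity they add hypothesis (iv) of [1, Theorems 4.1 and 4.2], which keeps the values of the objective mapping off the boundary of the negative cone; see also [2]. This excludes the usual case of a bifunction that vanishes on the diagonal. For related models, there are sufficient conditions based on strict forms of monotonicity or convexity [3, 4]. There are also necessary and sufficient conditions [5, 6], which go back to an idea of Zhao [7]. Like the definition itself, these refer to the solution sets of all nearby problems.

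We ask whether hypothesis (iv) can be replaced by a necessary and sufficient condition that is simpler than the definition. If simplicity is measured by the number of alternating blocks of real quantifiers, the answer is no. For each of the two maps we construct one problem, with one-dimensional spaces, whose solution map is lower semicontinuous although no first-order sufficient condition with fewer blocks applies to it. We also determine the computational complexity of the property. In the notation explained below, the results are as follows.

| Data | $S_1$ | $S_2$ |
|---|---|---|
| Continuous and quasiconvex of type 2 | $\Pi_7$, not $\Sigma_7$ | $\Pi_6$, not $\Sigma_6$ |
| Semialgebraic, one real parameter | $\Pi_5\mathbb R$-complete | $\Pi_4\mathbb R$-complete |
| Convex quadratic objectives on a box, one real parameter | $\Pi_2\mathbb R$-complete | $\Pi_2\mathbb R$-complete |

The first row depends on no conjecture from complexity theory. In the other rows, the dimensions are part of the input.

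We know of no earlier lower bounds of this kind for these solution maps. The closest result to the first row is due to Keisler [8], who showed that the three blocks in the definition of a limit cannot be reduced over the real field. Here three such blocks have to be combined with further blocks that range over compact sets and act on continuous data. We use the tree and game technique for quantifier hierarchies [9, 10], the replacement of real quantifiers by discrete ones [11], and fast sequences [12]. The closest results to the other rows concern continuity of functions and the Hausdorff distance between semialgebraic sets [13–15]. Those problems lie on the first two levels of the real polynomial hierarchy.

The spaces $X,Y,\Lambda,M$ are Euclidean, and $A\subseteq X$ is nonempty, compact, and convex. The data are mappings $K:A\times M\to2^X$, $T:A\times\Lambda\to2^Y$, $F:A\times X\times Y\to2^Y$, and $C:A\to2^Y$. Each value of $K$ meets $A$, and each value of $C$ is a solid, pointed, closed convex cone. Following the signs in the proofs of [1], we put $W(x)=Y\setminus(-\operatorname{int}C(x))$ and

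$$
\begin{aligned}
S_1(\lambda,\mu)&=\{x\in A\cap\operatorname{cl}K(x,\mu):\ \forall y\in K(x,\mu)\ \exists z\in T(x,\lambda),\ F(x,y,z)\subseteq W(x)\},\\
S_2(\lambda,\mu)&=\{x\in A\cap\operatorname{cl}K(x,\mu):\ \forall y\in K(x,\mu)\ \exists z\in T(x,\lambda),\ F(x,y,z)\cap W(x)\ne\emptyset\}.
\end{aligned}\tag{1.1}
$$

The reference parameter is the origin, and $\mu$ is omitted when $K$ does not depend on it. We abbreviate lower semicontinuous to l.s.c., and we set
$$\kappa_1=5,\qquad \kappa_2=4.$$

A problem is called *regular* if

- (R1) $K\equiv A$, $Y=\mathbb R^m$, and $C\equiv\mathbb R^m_+$;
- (R2) $T$ and $F$ are upper and lower semicontinuous with nonempty compact values;
- (R3) for all $\lambda$, all $y_1,\dots,y_n\in A$, and all $x\in\operatorname{co}\{y_1,\dots,y_n\}$, we have $F(x,y_j,z)\subseteq W(x)$ for some $j$ and some $z\in T(x,\lambda)$.

Property (R3) is the quasiconvexity of type 2 used in [1]. By (R1) and (R2), the pairs $(x,y)$ that admit a point $z$ as in (1.1) form a closed set. Thus regular problems satisfy every hypothesis of the six theorems in [1], except possibly (iv) in Theorems 4.1 and 4.2.

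A *condition* is a finite first-order sentence with real variables. It is built from polynomial inequalities with real coefficients and from the statements

$$
\begin{gathered}
x\in A,\quad y\in K(x,\mu),\quad z\in T(x,\lambda),\quad f\in F(x,y,z),\\
f\in C(x),\quad f\in\operatorname{int}C(x),\quad x\in S_i(0,0),
\end{gathered}\tag{1.2}
$$

whose arguments may be polynomial expressions. Here $S_i$ is the map under consideration, so a condition may use the unperturbed solution set at no cost. Quantifiers over sets or sequences are not allowed.

A formula is $\Sigma_k$ if it can be written as $k$ alternating blocks of quantifiers, the first existential, followed by a quantifier-free formula. Blocks may be empty, so every formula with fewer than $k$ blocks is $\Sigma_k$. Negations of $\Sigma_k$ formulas are $\Pi_k$. Both classes are closed under finite conjunctions and disjunctions. For example, hypothesis (iv) is a $\Pi_1$ condition.

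The class $\Pi_k\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of $\Pi_k$ sentences built from polynomial inequalities with rational coefficients. The class $\Sigma_k\mathbb R$ is defined similarly.

We also need the following game on two structures $\mathfrak A,\mathfrak B$ for a finite relational language. There are $k$ stages of $n$ moves each. The first player chooses elements of $\mathfrak A$ in odd stages and of $\mathfrak B$ in even stages. The second player answers each move in the other structure, and wins if the two resulting tuples satisfy the same atomic formulas. We write $\mathfrak A\preceq_{k,n}\mathfrak B$ if the second player has a winning strategy. The first lemma is the standard Ehrenfeucht–Fraïssé theorem for this game.

**Lemma 1.1** (see [10]).

(i) *If $\mathfrak A\preceq_{k,n}\mathfrak B$, then every $\Sigma_k$ sentence with at most $n$ quantifiers that holds in $\mathfrak A$ holds in $\mathfrak B$.*

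(ii) *For each language, $k$, and $n$, there is a finite list of $\Sigma_k$ sentences such that, whenever $\mathfrak A\preceq_{k,n}\mathfrak B$ fails, one of them is true in $\mathfrak A$ and false in $\mathfrak B$.*

**Lemma 1.2** (see [15]). *Fix $k\ge1$. Consider sentences with $k$ alternating blocks, the last existential, in which all variables range over $[0,1]$ and the quantifier-free part is $P=0$. Here $P$ is an integer polynomial whose degree is bounded by a suitable constant. Deciding these sentences is $\Sigma_k\mathbb R$-complete for odd $k$ and $\Pi_k\mathbb R$-complete for even $k$.*

**Lemma 1.3** (see [16]). *Fix the number of blocks and a bound on the degrees. If a formula of length $L$ with integer coefficients defines a subset of $\mathbb R$, then each boundary point of this subset is a root of a nonzero integer polynomial whose coefficients have absolute value less than $2^{2^N}$. Here $N$ is a fixed polynomial in $L$.*

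## 2. Conditions for Lower Semicontinuity

This section gives the upper bounds. They do not use the last statement in (1.2).

**Theorem 2.1.** *Let $i\in\{1,2\}$. Then lower semicontinuity of $S_i$ at the origin is a $\Pi_{\kappa_i+2}$ condition.*

**Proof.** The statement $x\in\operatorname{cl}K(x,\mu)$ is $\Pi_2$. The remaining part of (1.1) has the prefix $\forall y\,\exists z\,\forall f$ for $i=1$ and $\forall y\,\exists z\,\exists f$ for $i=2$. Hence membership in $S_i(\lambda,\mu)$ is $\Pi_{\kappa_i-2}$. Lower semicontinuity means that

$$
\forall x\ \forall\varepsilon>0\ \exists\delta>0\ \forall(\lambda,\mu)\ \Big[x\notin S_i(0,0)\ \vee\ \|(\lambda,\mu)\|\ge\delta\ \vee\ \exists x'\in S_i(\lambda,\mu):\|x'-x\|<\varepsilon\Big].
$$

The formula in brackets is $\Sigma_{\kappa_i-1}$, and three blocks precede it. ∎

**Theorem 2.2.** *Let*

(i) *the set $A$ and the graphs of $K,T,F,C$ be semialgebraic;*

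(ii) *$\Lambda=\mathbb R$ and $M=\{0\}$.*

*Then $S_i$ is l.s.c. at $0$ if and only if the following $\Pi_{\kappa_i}$ condition holds:*

$$
\forall x\ \forall\varepsilon,\delta>0\ \Big[x\notin S_i(0)\ \vee\ \exists\lambda_-\in(-\delta,0)\ \exists\lambda_+\in(0,\delta)\ \exists x_\pm\in S_i(\lambda_\pm):\|x_\pm-x\|<\varepsilon\Big].\tag{2.1}
$$

**Proof.** Fix $x\in S_i(0)$ and $\varepsilon>0$. By the Tarski–Seidenberg theorem, $\{\lambda:\operatorname{dist}(x,S_i(\lambda))<\varepsilon\}$ is a finite union of points and intervals. It contains $0$. It is therefore a neighborhood of $0$ exactly when it accumulates at $0$ from both sides. The bracket in (2.1) is again $\Sigma_{\kappa_i-1}$. ∎

## 3. Lower Semicontinuity with Continuous Data

In this section, we show that Theorem 2.1 is optimal on regular problems. We begin with two lemmas, which adapt arguments from [9, 10] and [12], respectively.

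A *$0$-tree* is a single node, which is marked or unmarked. A *$(k+1)$-tree* consists of a new root followed by a nonempty finite sequence of $k$-trees, whose roots are its children. Nodes are ordered as they are listed, and the root of a $k$-tree has height $k$. We write $p\to q$ if $q$ is a child of $p$. The language of trees has symbols for the order, the successor relation, the first and last nodes, the child relation, the heights $0,\dots,5$, and the marks.

A node of height $0$ is *safe* if it is marked. Any other node is safe if none of its children is safe. A tree is safe if its root is safe.

We use the following *replacement principle*. Suppose that two structures are divided into corresponding nonempty pieces. Suppose that each atomic relation is determined, by the same rule in both structures, by the pieces containing its arguments and by the atomic relations inside those pieces. Suppose also that each piece of the first structure is related by $\preceq_{k,n}$ to its counterpart. Then a $\Sigma_k$ formula with at most $n$ quantifiers passes from the first structure to the second, provided that its parameters lie in pieces common to both. Indeed, the second player copies moves in the common pieces and follows a separate winning strategy in each other piece, inserting dummy moves when necessary. Lemma 1.1(i) then applies with the parameters named.

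**Lemma 3.1.** *For $0\le k\le5$ and every $n$, there are a safe $k$-tree $U$ and an unsafe $k$-tree $V$ with $U\preceq_{k,n}V$.*

**Proof.** For $k=0$ the game has no moves. Assume the assertion for $k$, and suppose that it fails for $k+1$ and some $n$.

For each safe $(k+1)$-tree, form the conjunction of the sentences from Lemma 1.1(ii) that it satisfies. The disjunction of these finitely many conjunctions holds in all safe $(k+1)$-trees and in no unsafe one. Write it as $\exists\bar a\,\neg\chi(\bar a)$, where $\chi$ is $\Sigma_k$, and let $n'$ be the total number of quantifiers.

Take a safe $U$ and an unsafe $V$ of height $k$ with $U\preceq_{k,n'}V$. A root followed by $n'+1$ copies of $V$ is a safe tree, so it contains a tuple $\bar a$ with $\neg\chi(\bar a)$. Some copy of $V$ misses $\bar a$. Replace that copy by $U$. The new tree is unsafe, and hence satisfies $\chi(\bar a)$. By the replacement principle, so does the old tree. This is a contradiction. ∎

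Put $s_j=2^{-(j+2)!}$ for $j\in\mathbb N=\{1,2,\dots\}$, and let $I=\{s_j:j\in\mathbb N\}$. Then $s_{j+1}=s_j^{\,j+3}<s_j/100$.

**Lemma 3.2.**

(i) *If $G\subseteq\mathbb R^k$ is semialgebraic, then the relation $(s_{j_1},\dots,s_{j_k})\in G$ is a finite Boolean combination of relations $j_\alpha<j_\beta$ and $j_\alpha=c$, where $c\in\mathbb N$.*

(ii) *If $\tau:\mathbb R^k\times\mathbb R^d\to\mathbb R$ is semialgebraic, then there are finitely many semialgebraic functions $\tau_\nu$ such that, for all $u\in\mathbb R^d$,*
$$\operatorname{cl}\tau(I^k,u)\subseteq\bigcup_\nu\tau_\nu(I^k,u).$$

**Proof.** Call $G$ *large* if

$$
\exists\eta_1>0\ \forall t_1\in(0,\eta_1)\ \cdots\ \exists\eta_k>0\ \forall t_k\in(0,\eta_k):\quad (t_1,\dots,t_k)\in G.\tag{3.1}
$$

Order monomials lexicographically, comparing the exponents of $t_k$ first. On a large set, a nonzero polynomial has the sign of the coefficient of its least monomial. Since $s_{j+1}=s_j^{\,j+3}$, the same monomial dominates at $(s_{j_1},\dots,s_{j_k})$ when $j_1<\dots<j_k$ and $j_1$ is sufficiently large. Thus a semialgebraic set contains all these tuples if it is large, and none of them otherwise.

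It follows that, when all indices exceed some $N$, the relation in (i) depends only on their order pattern, including equalities. In the remaining cases, some index equals one of $1,\dots,N$. Induction on $k$ proves (i).

For (ii), let $c$ be the limit of a sequence in $\tau(I^k,u)$. After passing to a subsequence, the order pattern of the indices is fixed, and each index is constant or tends to infinity. Let $v$ collect the constant arguments. Identify equal arguments among the others, list them by increasing index as $t$, and write $\tau$ as $\tilde\tau(t,v,u)$. By the first paragraph,
$$\{t:|\tilde\tau(t,v,u)-c|<\varepsilon\}\quad\text{is large for every }\varepsilon>0.$$
By (3.1), this is a semialgebraic relation between $c$ and $(v,u)$. It holds for at most one $c$, because large sets intersect. It therefore defines a semialgebraic function of $(v,u)$, which we extend by zero. There are only finitely many patterns, so (ii) follows. ∎

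**Theorem 3.3.** *Let $i\in\{1,2\}$, and let $\mathcal D_i$ be the class of regular problems such that*

(i) *$X=Y=\Lambda=\mathbb R$, $A=[-1,1]$, and $T(x,\lambda)=[\,|\lambda|,2|\lambda|\,]$;*

(ii) *the values of $F$ are finite sets, and are singletons if $i=2$;*

(iii) *$F(x,y,z)=\{0\}$ whenever $y\ge x$.*

*Then there is a problem $P^*\in\mathcal D_i$ whose map $S_i$ is l.s.c. at $0$ and which has the following property. Every $\Sigma_{\kappa_i+2}$ condition satisfied by $P^*$ is also satisfied by a problem in $\mathcal D_i$ that has the same mapping $F(\cdot,\cdot,0)$ and whose map $S_i$ is not l.s.c. at $0$.*

**Proof.** Write $\kappa=\kappa_i$, $S=S_i$, and $T(\lambda)=T(x,\lambda)$.

*Step 1. We construct a problem $P_J\in\mathcal D_i$ for each $J\subseteq\mathbb N$.*

By Lemma 3.1, choose safe $\kappa$-trees $U_n$ and unsafe $\kappa$-trees $V_n$ with $U_n\preceq_{\kappa,n}V_n$. Fix a function $\ell:\mathbb N\to\mathbb N$ that takes every value infinitely often and satisfies $\ell(n)\le n$.

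Let $\mathfrak M_J$ be the ordered forest whose $n$th tree is $V_n$ for $n\in J$ and $U_n$ otherwise. Identify its nodes, in order, with $\mathbb N$. Add a relation $L(e,l)$ which says that, for some $n$, the node $l$ is a child of the $n$th root and $e$ is the $\ell(n)$th root. Then $L(e,l)$ implies $e<l$, and $l$ determines $e$. Below, the nodes of a path $l\to p\to q\to r\to t$ encode the choices of $\lambda,x,y,z,f$. The last node is present only for $i=1$.

Let $\beta:\mathbb R\to[0,1]$ be continuous and piecewise linear, positive exactly on $(1/2,2)$, and equal to $1$ exactly on $[3/4,3/2]$. The functions $\beta_j(u)=\beta(u/s_j)$ have disjoint supports. With $u^+=\max\{u,0\}$, define

$$
\begin{aligned}
\rho(x)&=\min\Big\{x^+/4,\ \inf_j|x-s_j|\Big\},\\
w(x,z)&=\rho(x)+|z|\sum_{L(e,l)}\beta_e(x)\beta_l(z),\\
g(x,y,z)&=\sum_{L(e,l),\ l\to p}\beta_p(x-s_e)\beta_l(z)\Big[1-\sum_{q:\,p\to q}\beta_q(-y)\Big(1-\sum_{r:\,q\to r}\beta_r(|z-s_l|)\Big)\Big],\\
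\varphi(x,y,z)&=-x^+(-y)^+\,w(x,z)\,\big(1-g(x,y,z)\big).
\end{aligned}\tag{3.2}
$$

For $i=2$, the innermost sum is restricted to marked $r$, and $F=\{\varphi\}$. For $i=1$, it is unrestricted, and $F(x,y,z)$ consists of $0$, $\varphi(x,y,z)$, and the numbers

$$
-s_t\,\beta_p(x-s_e)\,\beta_q(-y)\,\beta_r(|z-s_l|),\tag{3.3}
$$

where $L(e,l)$, $l\to p\to q\to r\to t$, and $t$ is marked.

Indices increase along paths. Consequently,

$$
\beta_p(x-s_e)\ne0\ \Longrightarrow\ s_e<x<2s_e,\qquad \beta_r(|z-s_l|)\ne0\ \Longrightarrow\ \beta_l(z)=1.\tag{3.4}
$$

At any point, each sum in (3.2) thus has at most one nonzero term, and $0\le g\le1$. Also, at most one tuple $(e,l,p,q,r)$ gives nonzero numbers in (3.3). Hence the values of $F$ are finite.

The term of $w$ with index $l$ is at most $2s_l$, so $w$ is continuous. Only finitely many terms of $g$ have a given index $l$, and $w\le2s_p+2s_l\le3s_l$ on their supports. The series for $wg$ therefore converges uniformly, and $\varphi$ is continuous. Each $t$ contributes at most one function (3.3), which is continuous and bounded by $s_t$. Thus $F$ is continuous in the Hausdorff metric.

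If $y\ge x$, then $x\le0$ or $y\ge0$, and $F(x,y,z)=\{0\}$. This gives (iii), and (R3) follows by choosing the largest $y_j$. We have obtained $P_J\in\mathcal D_i$. The mapping $F(\cdot,\cdot,0)$ does not depend on $J$.

*Step 2. We show that $S(0)=[-1,0]\cup I$ and that*

$$
S\text{ is l.s.c. at }0\iff J\cap\ell^{-1}(m)\text{ is finite for every }m.\tag{3.5}
$$

Every $x\in[-1,0]$ is a solution for every $\lambda$. For $x>0$, only the points $y<0$ matter. For these, $F(x,y,z)\subseteq\mathbb R_+$ exactly when $w=0$ or $g=1$, and in addition all numbers (3.3) vanish.

Let $x=s_e$. By (3.4), both $g$ and the numbers (3.3) vanish. Thus $s_e$ fails to be a solution exactly when $T(\lambda)$ is covered by the disjoint intervals $(s_l/2,2s_l)$ with $L(e,l)$. Since $T(\lambda)$ is connected,

$$
s_e\notin S(\lambda)\iff s_l/2<|\lambda|<s_l\ \text{ for some }l\text{ with }L(e,l).\tag{3.6}
$$

Next, let $x>0$ be a solution outside $I$. Then $w>0$, so for every $y\in[-1,0)$ we need $g=1$ at some $z\in T(\lambda)$. The indices $e,l,p$ of the relevant term are determined by $x$, and $T(\lambda)$ meets $(s_l/2,2s_l)$. Take $y=-s_q$, where $p\to q$. The corresponding $z$ satisfies $\beta_r(|z-s_l|)=1$ for a child $r$ of $q$. If $i=2$, then $r$ is marked. If $i=1$, then $r$ has no marked child, by (3.3). In either case $r$ is safe. Every child of $p$ is therefore unsafe, so $p$ is safe and $l$ is unsafe. We have proved that

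$$
S(\lambda)\not\subseteq[-1,0]\cup I\ \Longrightarrow\ T(\lambda)\text{ meets }(s_l/2,2s_l)\text{ for some unsafe }l.\tag{3.7}
$$

In particular, $S(0)=[-1,0]\cup I$.

Conversely, suppose that $L(e,l)$ holds, $p$ is a safe child of $l$, and $s_l/2<|\lambda|<s_l$. We claim that

$$
s_e+s_p\in S(\lambda).\tag{3.8}
$$

If $\beta_q(-y)=0$ for all children $q$ of $p$, take $z=s_l$. Otherwise exactly one child $q$ has $\beta_q(-y)>0$, and it has a safe child $r$. The interval $T(\lambda)$ contains $s_l$ and has length greater than $2s_r$. It therefore contains one of $s_l\pm s_r$, which we take as $z$. In both cases $g=1$ and all numbers (3.3) vanish. This proves (3.8).

Suppose that, for each $e$, only finitely many nodes $l$ with $L(e,l)$ are safe. For fixed $e$ and all small $\lambda$, (3.6) and (3.8) give $\operatorname{dist}(s_e,S(\lambda))\le|\lambda|$. Hence $S$ is l.s.c. at $0$.

Suppose instead that some $e$ has infinitely many such safe nodes $l$. For each of them, (3.6) and (3.7) show that $S(3s_l/4)$ misses $(s_e/2,2s_e)$. Hence $S$ is not l.s.c. at $0$.

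The $n$th root has a safe child exactly when $n\in J$, so (3.5) follows.

*Step 3. We show that each $\Sigma_k$ condition, $k\ge1$, has a translation into a $\Sigma_k$ sentence about forests, with constants from $\mathbb N$. For every $J$, the condition holds for $P_J$ if and only if its translation holds in $\mathfrak M_J$.*

We use both real variables and node variables. A *basic formula* is a Boolean combination of atomic statements about nodes and of semialgebraic relations among the real variables and the numbers $s_j$, where $j$ runs over node variables. A *node formula* is a basic formula preceded by quantifiers over nodes only.

Firstly, we translate the statements (1.2). For $0<u<2s_1$, let $[u]$ be the index $j$ with $2s_{j+1}\le u<2s_j$. For all other $u$, let $[u]=1$. The relation $j=[u]$ is expressed by an existential node formula, using the successor relation and the first node. We have $\beta_j(u)=0$ unless $j=[u]$, and
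$$\rho(x)=\min\{x^+/4,\ |x-s_{[x]}|\}.$$
By (3.4), the only indices that matter at $(x,y,z)$ are
$$e=[x],\quad l=[z],\quad p=[x-s_e],\quad q=[-y],\quad r=[\,|z-s_l|\,].$$
A nonzero number $f$ can equal (3.3) only for $t=[-f/\pi]$, where $\pi$ is the product of the three factors involving $\beta$. We take the quotient to be $0$ when $\pi=0$.

Once these indices are given, $f\in F(x,y,z)$ is a basic formula $\theta$. The indices exist uniquely and are specified by an existential node formula $\alpha$. Quantifying over them, we can write the statement both as $\exists(\alpha\wedge\theta)$ and as $\forall(\alpha\Rightarrow\theta)$. The same applies to $x\in S(0)$, which says that $-1\le x\le0$ or $x=s_{[x]}$. The other statements in (1.2) are semialgebraic. Hence the quantifier-free part of any condition is equivalent both to a $\Sigma_1$ node formula and to a $\Pi_1$ node formula. We choose the form that matches the innermost block.

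Secondly, we remove one real quantifier. Let $\psi(a,u)$ be a node formula with a real variable $a$, further real variables $u$, and node variables $j_1,\dots,j_d$, free or bound. Its semialgebraic parts have the form $(a,u,s_{j_1},\dots,s_{j_d})\in G$. By cell decomposition, finitely many semialgebraic functions $\tau(v,u)$ give all boundary points of all sections $\{a:(a,u,v)\in G\}$. Include the zero function among them, and put
$$D(u)=\bigcup_\tau\operatorname{cl}\tau(I^d,u).$$
On each component of $\mathbb R\setminus D(u)$, every semialgebraic part has a constant truth value for every choice of nodes. The same is then true of $\psi$. Each component contains either the midpoint of two points of $D(u)$ or a point at distance $1$ from a point of $D(u)$.

By Lemma 3.2(ii), there are thus finitely many semialgebraic functions $\sigma$ such that the sets $\sigma(I^{2d},u)$ together contain $D(u)$ and meet every component of its complement. Therefore

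$$
\exists a\ \psi(a,u)\iff\bigvee_\sigma\ \exists j'_1\cdots\exists j'_{2d}\ \ \psi\big(\sigma(s_{j'_1},\dots,s_{j'_{2d}},u),u\big).
$$

The functions $\sigma$ do not depend on $J$. By negation, a universal real quantifier is replaced by universal node quantifiers. Neither replacement creates an alternation.

Finally, we apply this procedure from the innermost quantifier outward. The result is a $\Sigma_k$ node formula without real variables. Lemma 3.2(i) replaces its semialgebraic parts by comparisons of nodes and constants, which gives the translation.

*Step 4. We choose $P^*$.*

Call $J$ *unstable* if $J\cap\ell^{-1}(m)$ is infinite for some $m$. Consider the $\Pi_{\kappa+1}$ sentences about forests, with constants from $\mathbb N$, that are false in $\mathfrak M_J$ for every unstable $J$. There are countably many. List them as $\forall\bar b\,\chi_m(\bar b)$ for $m\in\mathbb N$, where $\chi_m$ is $\Sigma_\kappa$.

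We define sets $J_1\supseteq J_2\supseteq\cdots$ such that $J_m$ contains $\ell^{-1}(m')$ for all $m'\ge m$. Start with $J_1=\mathbb N$ and $N_0=0$. Since $J_m$ is unstable, there is a tuple $\bar b_m$ for which $\chi_m(\bar b_m)$ is false in $\mathfrak M_{J_m}$. Choose $N_m>N_{m-1}$ larger than the entries of $\bar b_m$, the constants in $\chi_m$, and the number of quantifiers in $\chi_m$. Put

$$
J_{m+1}=J_m\setminus\{n>N_m:\ell(n)=m\},\qquad J^*=\bigcap_mJ_m,\qquad P^*=P_{J^*}.
$$

By (3.5), the solution map of $P^*$ is l.s.c. at $0$.

The forests $\mathfrak M_{J^*}$ and $\mathfrak M_{J_m}$ have the same first $N_m$ trees. Wherever they differ, the former has $U_n$ and the latter has $V_n$, with $n>N_m$. The relation $L$ depends only on heights and on the numbers of the trees. So the replacement principle applies, and $\chi_m(\bar b_m)$ is false in $\mathfrak M_{J^*}$ as well. Thus $\mathfrak M_{J^*}$ satisfies no sentence in our list.

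Now let $P^*$ satisfy a $\Sigma_{\kappa+2}$ condition. Its translation has the form $\exists\bar a\,\forall\bar b\,\chi(\bar a,\bar b)$, where $\chi$ is $\Sigma_\kappa$. Choose a witness $\bar a$ in $\mathfrak M_{J^*}$ and regard its entries as constants. The sentence $\forall\bar b\,\chi(\bar a,\bar b)$ is not in the list, so it holds in $\mathfrak M_J$ for some unstable $J$. Then $P_J$ satisfies the given condition by Step 3, and its solution map is not l.s.c. at $0$ by (3.5). ∎

**Corollary 3.4.** *On regular problems with $X=Y=\Lambda=\mathbb R$, lower semicontinuity of $S_1$ at $0$ is not equivalent to any $\Sigma_7$ condition. No family of sufficient $\Sigma_7$ conditions, finite or infinite, covers all the l.s.c. cases. The same holds for $S_2$ with $\Sigma_6$ in place of $\Sigma_7$.*

**Proof.** By Theorem 3.3, the problem $P^*$ satisfies no such sufficient condition. ∎

## 4. Lower Semicontinuity with Polynomial Data

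In this section, we determine the cost of deciding lower semicontinuity in the setting of Theorem 2.2. The input consists of quantifier-free formulas with rational coefficients for $A$ and for the graphs of $K,T,F,C$, and $\operatorname{int}C$.

**Theorem 4.1.** *Let $i\in\{1,2\}$, $\Lambda=\mathbb R$, and $M=\{0\}$. Then deciding whether $S_i$ is l.s.c. at $0$ is $\Pi_{\kappa_i}\mathbb R$-complete. Hardness holds already for regular problems in which $A$ and the values of $T$ are cubes and all degrees are bounded by an absolute constant.*

**Proof.** Membership in the class follows from (2.1).

Firstly, we show that it is $\Pi_{\kappa_i}\mathbb R$-hard to decide sentences

$$
\forall a\ \exists b\ \forall c\ \exists d\ \forall e:\quad p(a,b,c,d,e)\ge0,\tag{4.1}
$$

where each block ranges over $[0,1]^n$, the polynomial $p$ has bounded degree, and $p$ does not depend on $e$ if $i=2$. For $i=2$, use Lemma 1.2 with $k=4$ and take $p=-P^2$.

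For $i=1$, Lemma 1.2 with $k=5$, negation, and compactness show that it is $\Pi_5\mathbb R$-hard to decide whether
$$\omega=\min_a\max_b\min_c\max_d\min_eP^2$$
is positive. By Lemma 1.3 and Cauchy's bound for roots, $\omega>0$ if and only if $\omega\ge2^{-2^N}$, where $N$ is polynomial in the input length. Add variables $\theta_0,\dots,\theta_N$ to the fourth block and $\sigma_0,\dots,\sigma_{N+1}$ to the fifth, and put

$$
p=\sigma_0(2\theta_0-1)+\sum_{j=1}^N\sigma_j(\theta_j-\theta_{j-1}^2)+\sigma_{N+1}(P^2-\theta_N).
$$

This is nonnegative for all $\sigma$ exactly when every expression in parentheses is nonnegative. The least value of $\theta_N$ allowed by the first $N+1$ expressions is $2^{-2^N}$. Hence (4.1) holds exactly when $\omega>0$. Unused variables make the blocks equal in length.

Secondly, we construct a regular problem from (4.1). After scaling, we may assume that $|p|\le1$ on the cube. The function $v(a,b)=\min_c\max_d\min_ep$ is continuous, and (4.1) says that $\max_bv(a,b)\ge0$ for all $a$.

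Let $A=[0,1]^{3n+2}$. Write $x=(a,b,w,u)$ and $y=(c,b',w',u')$, where $w$ is a scalar and $u=(u_0,\dots,u_n)$. Let $Y=\mathbb R^{n+2}$, write $z=(\lambda,t,d)$, and put $T(x,\lambda)=\{\lambda\}\times[0,1]^{n+1}$. Take $K$ and $C$ as in (R1). With $D=\deg p+1$, define

$$
\begin{aligned}
h(x)&=1-w+\sum_{j=1}^nb_j,\\
G&=u'_0\,\lambda^{2D}\big(p(a,b/\lambda^2,c,d,e)+w\big)+\sum_{j=1}^nu'_j(\lambda^2-b_j),\\
F(x,y,z)&=\Big\{\big(t(h(y)-h(x))+(1-t)G,\ -1,\ e_1-2,\dots,e_n-2\big):e\in[0,1]^n\Big\}.
\end{aligned}
$$

After cancellation, $G$ is a polynomial whose first summand vanishes at $\lambda=0$. The graph of $F$ has a quantifier-free description, because $e$ can be read from the last coordinates. Property (R2) is clear.

A point of $F(x,y,z)$ belongs to $W(x)$ exactly when its first coordinate is nonnegative. If $i=2$, this coordinate does not depend on $e$. In both cases, a point $z$ as in (1.1) exists if and only if

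$$
h(y)\ge h(x)\quad\text{or}\quad\max_d\min_eG\ge0.\tag{4.2}
$$

Since $h$ is affine, (R3) follows.

Finally, we compute the solutions. If $h(x)>0$, then the first alternative in (4.2) fails for $b'=0$ and $w'=1$, whatever $c$ and $u'$ are. So $x$ is a solution exactly when the second alternative holds for all $c$ and $u'$. This gives

$$
\begin{aligned}
S_i(0)&=\{x\in A:b=0\},\\
S_i(\lambda)&=\{x\in A:b/\lambda^2\in[0,1]^n,\ v(a,b/\lambda^2)+w\ge0\}\qquad(\lambda\ne0).
\end{aligned}
$$

The points with $h(x)=0$ are always solutions, and they also belong to the displayed sets.

Suppose that (4.1) holds. Given $(a,0,w,u)\in S_i(0)$, choose $b^*$ with $v(a,b^*)\ge0$. Then $(a,\lambda^2b^*,w,u)\in S_i(\lambda)$ for $|\lambda|\le1$, so $S_i$ is l.s.c. at $0$.

Conversely, let $S_i$ be l.s.c. at $0$, and fix $a$. Along a sequence of nonzero parameters tending to $0$, there are solutions $(a_\lambda,b_\lambda,w_\lambda,u_\lambda)\to(a,0,0,0)$. Any cluster point $b^*$ of $b_\lambda/\lambda^2$ satisfies $v(a,b^*)\ge0$. Hence (4.1) holds. ∎

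The problems in Theorems 3.3 and 4.1 satisfy (R3), but are not required to be convex in $y$. The last theorem shows that one alternation remains even for convex quadratic vector optimization.

**Theorem 4.2.** *Consider problems satisfying (R1) in which*

(i) *$A$ is a rational box, $\Lambda=\mathbb R$, and $T(x,\lambda)=\{(\lambda,0,\dots,0)\}$;*

(ii) *$F(x,y,z)=\{(g_j(y,z_1)-g_j(x,z_1))_{j=1}^m\}$, where the $g_j$ are given polynomials with rational coefficients;*

(iii) *each $g_j(\cdot,\lambda)$ is convex and has degree at most two.*

*These problems are regular, and $S_1=S_2$ is the set of weakly efficient points of $(g_1,\dots,g_m)$. For inputs promised to satisfy (iii), deciding whether this map is l.s.c. at $0$ is $\Pi_2\mathbb R$-complete.*

**Proof.** Write $S=S_1=S_2$. The points that strictly improve all objectives at $x$ form a convex set that omits $x$. This proves (R3), and (R2) is clear.

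The statement $x\notin S(\lambda)$ is existential by definition. By convex separation, $x\in S(\lambda)$ exactly when $x$ minimizes a convex combination of the objectives over $A$. On a box, this amounts to sign conditions on the partial derivatives of that combination. Thus $x\in S(\lambda)$ is also existential, and (2.1) is $\Pi_2$.

For hardness, apply Lemma 1.2 with $k=2$ and introduce existential variables for the monomials. We obtain a sentence

$$
\forall a\ \exists b:\quad Q(a,b)=0,\tag{4.3}
$$

where $u=(a,b)$ ranges over $[0,1]^N$ and $Q$ is a vector of polynomials of degree at most two. Choose $\hat Q(\xi,u)$, affine in each argument, with $\hat Q(u,u)=Q(u)$. Put

$$
B(\xi,u)=\big(\xi-u,\ u-\xi,\ \mathbf 1-u,\ \hat Q(\xi,u),\ -\hat Q(\xi,u)\big)\in\mathbb R^r.
$$

For $u\ge0$, we have $B(\xi,u)\ge0$ if and only if $\xi=u\in[0,1]^N$ and $Q(u)=0$. For $w\in\mathbb R^r$, define

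$$
\gamma_{\xi,\eta,\zeta}(u,w)=\frac R2\big(\|u\|^2+\|w\|^2\big)+\langle w,B(\xi,u)\rangle-\langle\eta,u\rangle-\langle\zeta,w\rangle.
$$

Choose a simplex $\Delta_1\supseteq[0,1]^N$, and then $R>0$ so large that these functions are convex for all $\xi\in\Delta_1$. Let $H$ bound the absolute values of all first partial derivatives of $\gamma_{\xi,0,0}$ when $\xi,u,w$ lie in the unit cubes. Choose simplices $\Delta_2\supseteq[-H,H]^N$ and $\Delta_3$ with $[0,H]^r\subseteq\Delta_3\subseteq\mathbb R^r_+$. Bounds on the coefficients give rational choices in polynomial time.

Let $A=[0,1]^{N+r}$. For each of the $(N+1)^2(r+1)$ vertices $(\xi,\eta,\zeta)$ of $\Delta_1\times\Delta_2\times\Delta_3$, take the objective

$$
\lambda^4\,\gamma_{\xi,\eta,\zeta}(a,b/\lambda^2,w).\tag{4.4}
$$

This is a polynomial that is convex and quadratic in $(a,b,w)$. At $\lambda=0$ it equals $R\|b\|^2/2$, so $S(0)=\{(a,b,w)\in A:b=0\}$. The function $\gamma$ is affine in $(\xi,\eta,\zeta)$. Hence the convex combinations of the objectives are exactly the functions (4.4) with $(\xi,\eta,\zeta)\in\Delta_1\times\Delta_2\times\Delta_3$.

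Suppose that (4.3) holds, and let $(a,0,w)\in S(0)$. Choose $u=(a,b^*)\in[0,1]^N$ with $Q(u)=0$. Take $\xi=u$, and let $\eta$ and $\zeta$ be the gradients of $\gamma_{\xi,0,0}$ at $(u,w)$ with respect to $u$ and $w$. Then $\eta\in\Delta_2$. Also $\zeta=Rw+B(u,u)\ge0$, so $\zeta\in\Delta_3$. The gradient of $\gamma_{\xi,\eta,\zeta}$ vanishes at $(u,w)$. Therefore $(a,\lambda^2b^*,w)\in S(\lambda)$ for $|\lambda|\le1$, and $S$ is l.s.c. at $0$.

Conversely, let $S$ be l.s.c. at $0$, and fix $a$. Along a sequence of nonzero parameters tending to $0$, there are solutions $(a_\lambda,b_\lambda,w_\lambda)\to(a,0,0)$. Each minimizes (4.4) for some $(\xi_\lambda,\eta_\lambda,\zeta_\lambda)$. Eventually all coordinates of $w_\lambda$ are less than $1$, so the partial derivatives with respect to $w$ are nonnegative. With $u_\lambda=(a_\lambda,b_\lambda/\lambda^2)\ge0$, this gives

$$
B(\xi_\lambda,u_\lambda)\ge\zeta_\lambda-Rw_\lambda\ge-Rw_\lambda.
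$$

The components $\mathbf 1-u$ of $B$ show that $u_\lambda$ is bounded. A cluster point $(\xi,u)$ satisfies $u=(a,b^*)\ge0$ and $B(\xi,u)\ge0$. Hence $u\in[0,1]^N$ and $Q(u)=0$, which proves (4.3). ∎
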